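\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{defn}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tol}{\mathsf{tol}}
\newcommand{\pf}{\noindent\underline{Proof:} }
\newcommand{\pfof}[1]{\noindent\underline{Proof of #1:} }

\title{Global minimization of a random non-convex quadratic function with logarithmic barriers:\\ the sharp threshold for path-following}
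\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A non-convex quadratic function plus $\tau$ times the logarithmic barrier of a cube can be minimized efficiently when $\tau$ is so large that the sum is convex. We determine how much further $\tau$ can be lowered when the data are Gaussian. The answer is an explicit threshold $\tau_c$. It lies strictly below the convexity threshold, by a factor that can be arbitrarily large.

Above $\tau_c$, with high probability, the central path consists of global minimizers. Around each of them the objective is strongly convex in a trust-region whose radius is a fixed fraction of the diameter of the cube. A path-following method computes these minimizers in nearly linear time, even in a range where the semidefinite relaxation is inexact.

As $\tau$ approaches $\tau_c$, the smallest eigenvalue of the Hessian on the path tends to zero. At and below $\tau_c$, no noise-stable algorithm finds any local minimizer with such a trust-region. This includes polynomials of degree $o(n)$.
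\end{abstract}

\section{Introduction}

\subsection{Problem statement}

Let $\Omega:=(-1,1)^n$, $\gamma(x):=-\log(1-x^2)$ and $\Gamma(\bx):=\sum_j\gamma(x_j)$. For $\tau>0$ we study
\begin{equation}\label{eq:P}
\min_{\bx\in\Omega}\quad \Phi_\tau(\bx):=\tfrac12\,\bx\T\bQ\bx+\bc\T\bx+\tau\,\Gamma(\bx).
\end{equation}
This is the problem of Neuenhofen \cite{Neu} in the case where box and trust-region coincide. He solves it in weakly polynomial time, provided the objective stays convex when the barrier weight is halved.

We make no convexity assumption. Instead, the data are random:
\[
\bQ=\frac{W+W\T}{\sqrt{2n}},\qquad \bc=h\,g .
\]
The \emph{input} $\omega=(W,g)\in\R^{n\times n}\times\R^n$ has independent standard normal entries, and $h>0$ is fixed. ``With high probability'' (w.h.p.) means with probability tending to one as $n\to\infty$.

The spectrum of $\bQ$ fills $[-2,2]$, and $\min\gamma''=2$. So w.h.p.\ $\Phi_\tau$ is convex if $\tau>1$ and non-convex if $\tau<1$. The condition of \cite{Neu} needs $\tau\ge2$.

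Write $|\bx|_n:=\|\bx\|_2/\sqrt n$. In this norm $\Omega$ has diameter $2$. The following notion is a local form of the condition of \cite{Neu}.

\begin{defn}[Well]
Let $0<r\le1$. A point $\bx\in\Omega$ is an \emph{$r$-well} of $\Phi_\tau$ if $\nabla\Phi_\tau(\bx)=0$ and
\[
\nabla^2\Phi_\tau(\by)\succeq rI\qquad\text{for all }\by\in\Omega\text{ with }|\by-\bx|_n\le r .
\]
It is \emph{dominant} if also $\Phi_\tau(\by)\ge\Phi_\tau(\bx)+\frac r2\|\by-\bx\|_2^2$ for all $\by\in\Omega$.
\end{defn}

A dominant well is the unique global minimizer.

\paragraph{The threshold.}
For $\chi<2\tau$, let $\xi=\xi_{\tau,\chi}:\R\to(-1,1)$ be the inverse of the increasing function $x\mapsto\tau\gamma'(x)-\chi x$. With $U\sim N(0,v)$, consider the following conditions on two unknowns $v>0$ and $\chi<2\tau$:
\begin{gather}
v=h^2+\E\,\xi(U)^2,\qquad \chi=\E\,\xi'(U),\label{eq:RS}\\
A:=\E\,\xi'(U)^2<1.\label{eq:AT}
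\end{gather}

\begin{theorem}\label{thm:threshold}
For every $h>0$ there is $\tau_c=\tau_c(h)\in(0,1)$ such that \eqref{eq:RS}--\eqref{eq:AT} has a solution if and only if $\tau>\tau_c$. The solution is unique. The value $\tau_c$ is the only $\tau$ for which \eqref{eq:RS} has a solution with $A=1$. Moreover,
\[
\lim_{h\to\infty}h\,\tau_c(h)=\frac{\sqrt{2/\pi}}{\beta_\infty}\approx0.52,
\]
where $\beta_\infty\in(0,2)$ solves $\beta\int_0^1(\gamma''(x)-\beta)^{-1}dx=1$.
\end{theorem}

\begin{theorem}[Above the threshold]\label{thm:above}
Let $\tau_F>\tau_c$. There is $r=r(h,\tau_F)>0$ such that w.h.p.\ the following hold.
\begin{enumerate}
\item[(a)] For all $\tau\ge\tau_F$ simultaneously, $\Phi_\tau$ has a dominant $r$-well $\bx(\tau)$. The curve $\bx(\tau)$ is analytic and tends to $0$ as $\tau\to\infty$. Thus it is the central path.
\item[(b)] For every $\tol\in(0,1)$, Algorithm~\ref{alg} finds $\hat\bx$ with $\Phi_{\tau_F}(\hat\bx)-\min\Phi_{\tau_F}\le\tol$ in $O(\log(n/\tol))$ iterations. An iteration consists of one multiplication by $\bQ$ and $n$ scalar cubic equations.
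\end{enumerate}
Furthermore:
\begin{enumerate}
\item[(c)] For fixed $\tau>\tau_c$ we have, in probability,
\begin{align*}
\tfrac1n\min\Phi_\tau&\to\tau\,\E\,\gamma(\xi(U))-\chi v,\\
\lambda_{\min}\big(\nabla^2\Phi_\tau(\bx(\tau))\big)&\to\lambda(\tau):=\sup_{\alpha<2\tau}\Big\{\alpha-\E\,\frac1{\tau\gamma''(\xi(U))-\alpha}\Big\}.
\end{align*}
Here $\lambda(\tau)>0$, and $\lambda(\tau)\to0$ as $\tau\searrow\tau_c$.
\item[(d)] For fixed $\tau>\tau_c$ close enough to $\tau_c$, w.h.p.\ the semidefinite relaxation
\[
\min_{Y\succeq\bx\bx\T}\ \tfrac12\tr(\bQ Y)+\bc\T\bx-\tau\sum_j\log(1-Y_{jj})
\]
has a value strictly smaller than $\min\Phi_\tau$.
\end{enumerate}
\end{theorem}

The converse concerns a class of algorithms that is standard in average-case complexity.

\begin{defn}[Stable algorithm]
A sequence of measurable maps $\cA:\omega\mapsto\cA(\omega)\in\R^n$ is \emph{stable} if there are $t_n>0$ with $nt_n\to\infty$ such that $|\cA(\omega)-\cA(\omega')|_n\to0$ in probability. Here $\omega'=e^{-t_n}\omega+\sqrt{1-e^{-2t_n}}\,\omega''$, and $\omega''$ is an independent input.
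\end{defn}

\begin{theorem}[At and below the threshold]\label{thm:below}
Let $0<\tau\le\tau_c$ and $0<r\le1$.
\begin{enumerate}
\item[(a)] The probability that $\Phi_\tau$ has a dominant $r$-well is exponentially small in $n$.
\item[(b)] For every stable $\cA$, the probability that $\Phi_\tau$ has an $r$-well $\bx$ with $|\cA(\omega)-\bx|_n\le r/10$ tends to zero.
\end{enumerate}
\end{theorem}

\subsection{Interpretation of the results}

Suppose $\|\bQ\|_2\le3$. In the ball around an $r$-well, the objective stays convex when the barrier weight is multiplied by $\theta=3/(3+r)$. Conversely, convexity with some factor $\theta<1$ gives $\nabla^2\Phi_\tau\succeq2(1-\theta)\tau I$. So a well is a stationary point at which the condition of \cite{Neu} holds in a Euclidean trust-region, with $\theta$ in place of $1/2$. The theorems say that a stable algorithm can reach such a point exactly when $\tau>\tau_c$. In that case the global minimizer is such a point, and path-following finds it.

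The gain over convexity is largest for small trust-regions. Pose the problem on $(-\Delta,\Delta)^n$. Rescaling to $\Omega$ replaces $(h,\tau)$ by $(h/\Delta,\tau/\Delta^2)$. Convexity then requires $\tau\ge\Delta^2$. Theorem~\ref{thm:above} only requires
\[
\tau>\Delta^2\,\tau_c(h/\Delta)\approx0.52\,\Delta^3/h\qquad(\Delta\to0).
\]

The stable algorithms include the polynomials of degree $o(n)$ with $\E|\cA|_n^2=O(1)$. They include every method that amplifies perturbations of the data by a factor $o(\sqrt n)$. They also include Algorithm~\ref{alg} when $\tau_F>\tau_c$. We verify these claims in Section~\ref{sec:stable}.

\subsection{Motivation and earlier work}

Barrier methods are routinely applied to non-convex programs. The argument made for them in \cite{Neu} is that the barrier function becomes convex by itself near the point to which the iteration converges, so that convex techniques apply there. The analysis of \cite{Neu}, however, assumes convexity from the outset. This leaves two questions. For which $\tau$ can a region of convexity of substantial size be reached? And how good is the minimizer inside it?

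\paragraph{In the worst case} little can be expected. If $\bQ$ is slightly more negative than $-2\tau I$, then each coordinate has two equally good values, and weak couplings can encode a maximum cut problem. Without barriers, finding a local minimizer of a quadratic program is NP-hard \cite{AZ}. Finding a KKT point on a box is CLS-complete \cite{FGHS}, already with two negative eigenvalues \cite{KPP}.

\paragraph{For random data,} exact global optimality has usually been derived from the exactness of a convex relaxation, as in \cite{BY,XChen}. Theorem~\ref{thm:above}(d) shows that the natural relaxation cannot explain our result. Montanari \cite{Mon} optimizes the Sherrington--Kirkpatrick Hamiltonian up to a small relative error, under an assumption on its Parisi measure. That method does not produce an exact minimizer.

In spin glass theory, \eqref{eq:RS} are the replica-symmetric equations at zero temperature, and \eqref{eq:AT} is the condition of de Almeida and Thouless \cite{AT}. For soft spins in a quartic potential, a transition of this type was predicted by non-rigorous methods in \cite{BLRUZ}. For Ising spins at positive temperature in a centered Gaussian field, W.-K.~Chen \cite{WKChen} proved that the condition marks the boundary of replica symmetry. Huang and Sellke \cite{HS} proved that stable local optima are hard to find in Ising and spherical spin glasses without a field. We know of no earlier result that locates a threshold for \eqref{eq:P} from both sides.

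\paragraph{Our approach} uses several known ideas. We find the minimal value by matching a Gaussian comparison with an approximate message passing iteration, as Montanari and Richard \cite{MR} did for non-negative principal components. Local convexity was obtained from Gaussian comparisons in \cite{CFM,Cel}, and bounds for pairs of points with prescribed overlap go back to Guerra and Talagrand \cite{Tal}. Following a well along a chain of correlated inputs is the technique of \cite{HS}. Resolvent estimates that are uniform over diagonal matrices appear in \cite{JSS}.

Three further steps make the threshold sharp. First, one comparison for pairs of vectors gives both convexity and uniqueness of the basin, in the whole range \eqref{eq:AT}. Second, any Lipschitz choice of wells must solve \eqref{eq:RS}--\eqref{eq:AT}, whether or not the wells are global minimizers (Proposition~\ref{prop:rigid}). Third, a monotonicity argument shows that this range of $\tau$ is a half-line.

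\section{Preliminaries}

\subsection{Notation and definitions}

We write $\langle\bx,\by\rangle_n:=\bx\T\by/n$. Scalar functions act on vectors componentwise. The \emph{empirical measure} of $\bx$ is $\frac1n\sum_j\delta_{x_j}$. Constants $C$ may depend on fixed parameters such as $h$ and $\tau$, but never on $n$.

For two inputs we put
\begin{equation}\label{eq:d}
d(\omega,\omega'):=\|\bQ-\bQ'\|_2+|\bc-\bc'|_n\le(\sqrt2+h)\,\frac{\|\omega-\omega'\|_2}{\sqrt n},
\end{equation}
where $\|\omega\|_2$ is the Euclidean norm of all entries. The event
\[
\cE:=\{\|\bQ\|_2\le3,\ |\bc|_n\le2h\}
\]
holds w.h.p. On $\cE$ we have $|\bQ\bx+\bc|_n\le L_0:=3+2h$ for all $\bx\in\Omega$.

The function $\gamma''(x)=2(1+x^2)/(1-x^2)^2$ increases with $|x|$. Hence $\xi$ is odd, and $\xi''(u)<0$ for $u>0$. We have
\[
\xi'=\frac1{\tau\gamma''(\xi)-\chi},\qquad \partial_\chi\xi=\xi\,\xi'.
\]
Since $\xi'$ is a rational function of $\xi$ without poles in $[-1,1]$, all derivatives of $\xi$ are bounded. The function $\gamma\circ\xi$ is Lipschitz.

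For $U\sim N(0,v)$ we use the rules
\[
\E[Uf(U)]=v\,\E f'(U),\qquad \partial_v\E f(U)=\tfrac12\E f''(U)=\tfrac1{2v}\E[Uf'(U)].
\]
If $U_1,U_2\sim N(0,v)$ are jointly Gaussian, then
\begin{equation}\label{eq:Hermite}
\E\big(\xi(U_1)-\xi(U_2)\big)^2\le\E\,\xi'(U)^2\cdot\E(U_1-U_2)^2 .
\end{equation}
To see this, expand $\xi$ in Hermite polynomials and use $1-\varrho^k\le k(1-\varrho)$ for the correlation $\varrho\in[-1,1]$.

Finally, define
\[
\varphi_0(u):=\max_{|x|<1}\Big\{ux+\frac\chi2x^2-\tau\gamma(x)\Big\},\qquad
\Psi(v,\chi):=\E\,\varphi_0(U)-\frac\chi2(v-h^2).
\]
The function in braces is strongly concave, with maximizer $\xi(u)$. Therefore
\begin{equation}\label{eq:Psi}
\begin{aligned}
\Psi_v&=\tfrac12\big(\E\xi'-\chi\big),&\qquad \Psi_{vv}&=\tfrac1{4v}\E[U\xi'']<0,\\
\Psi_\chi&=\tfrac12\big(\E\xi^2+h^2-v\big),& \Psi_{\chi\chi}&=\E[\xi^2\xi']>0 .
\end{aligned}
\end{equation}
So the solutions of \eqref{eq:RS} are the stationary points of a strictly concave-convex function. There is at most one, and the Hessian of $\Psi$ there is non-singular.

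\subsection{Tools for Gaussian data}

We collect three classical facts; see \cite{Adler,Ledoux}.

\begin{theorem}\label{thm:gauss}
Let $\omega$ be a standard normal vector.
\begin{enumerate}
\item If $f$ is $L$-Lipschitz, then $\Prob(|f-\E f|>t)\le2e^{-t^2/(2L^2)}$. For a measurable set $\cG$ we have $\Prob(\operatorname{dist}(\omega,\cG)\ge t)\le e^{-t^2/4}/\Prob(\cG)$.
\item If $f$ is Lipschitz, then $\E[\omega_if]=\E[\partial_if]$.
\item (Sudakov--Fernique.) Let $X_s,Y_s$ be separable centered Gaussian processes with $\E(X_s-X_t)^2\le\E(Y_s-Y_t)^2$ for all $s,t$. Then $\E\sup_s(X_s+m_s)\le\E\sup_s(Y_s+m_s)$ for deterministic $m_s$.
\end{enumerate}
\end{theorem}

Let $\partial_{jk}$ be the derivative in the direction $\dot W=\sqrt{n/2}\,(\be_j\be_k\T+\be_k\be_j\T)$. It moves $\bQ$ in the direction $\be_j\be_k\T+\be_k\be_j\T$. The second fact gives
\begin{equation}\label{eq:Stein}
\E[Q_{jk}f]=\tfrac1n\,\E[\partial_{jk}f],\qquad \E[c_jf]=h^2\,\E[\partial_{c_j}f].
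\end{equation}

The next result is a special case of the state evolution theorem \cite{Bolt,BM}, in the form given in \cite[Section~2]{FVRS}.

\begin{theorem}\label{thm:SE}
Let $X_0>0$ be a constant, $\bx^0:=(X_0,\dots,X_0)\T$ and $b_0:=0$. Define
\[
\bu^{k+1}:=-\bQ\bx^k-\bc-b_k\bx^{k-1},\qquad \bx^{k+1}:=\xi(\bu^{k+1}),\qquad b_{k+1}:=\tfrac1n\sum_j\xi'(u_j^{k+1}).
\]
For fixed $m$, the empirical measure of the tuples $(c_j,u_j^1,\dots,u_j^m)$ converges in probability, in the quadratic Wasserstein distance, to the law of a centered Gaussian vector $(Z,U_1,\dots,U_m)$. With $X_k:=\xi(U_k)$ for $k\ge1$, its covariances are
\[
\E Z^2=h^2,\qquad \E[ZU_k]=-h^2,\qquad \E[U_{k+1}U_{l+1}]=h^2+\E[X_kX_l].
\]
\end{theorem}

We now derive a comparison for pairs of vectors. A pair is a matrix $V\in\R^{n\times2}$ with rows $V_j$ and Gram matrix $M_V:=V\T V/n$.

\begin{lem}\label{lem:compare}
Let $J\subset\R^2$ be a product of open intervals, and let $\ell:J\to[0,\infty)$ be continuous. Let $b\in\R^2$, and let $\Lambda\in\R^{2\times2}$ be symmetric. Put
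\begin{align*}
F(V)&:=\tfrac12\tr(V\T\bQ V)+\bc\T Vb+\sum_j\ell(V_j),\\
\varphi(p)&:=\sup_{z\in J}\big\{p\T z+\tfrac12z\T\Lambda z-\ell(z)\big\},
\end{align*}
and assume $|\varphi(p)|\le C(1+\|p\|_2^2)$. Let $\cM$ be a compact set of positive semidefinite $2\times2$ matrices, and let $\varepsilon>0$.

Then w.h.p.\ every $V$ with rows in $J$ and $M_V\in\cM$ satisfies
\[
-\tfrac1nF(V)\le\max_{M\in\cM}\Big\{\E\,\varphi(P)-\tfrac12\tr(\Lambda M)\Big\}+\varepsilon,\qquad P\sim N(0,M+h^2bb\T).
\]
\end{lem}

\pf Let $z_1,\dots,z_n\in\R^2$ be independent standard normal vectors, independent of $\omega$. Put
\[
X_V:=-\tfrac12\tr(V\T\bQ V),\qquad Y_V:=\sum_jz_j\T M_V^{1/2}V_j .
\]
Take two pairs $V,V'$ with Gram matrices $M,M'$, and let $N:=V\T V'/n$. In the Frobenius norm and inner product,
\begin{align*}
\tfrac1n\E(X_V-X_{V'})^2&=\tfrac12\|M\|^2+\tfrac12\|M'\|^2-\|N\|^2,\\
\tfrac1n\E(Y_V-Y_{V'})^2&=\|M\|^2+\|M'\|^2-2\langle N,M^{1/2}M'^{1/2}\rangle .
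\end{align*}
The second line exceeds the first by $\|N-M^{1/2}M'^{1/2}\|^2+\frac12\|M-M'\|^2\ge0$.

Apply the Sudakov--Fernique inequality conditionally on $\bc$. Then add the term $\frac12\sum_jV_j\T\Lambda V_j-\frac n2\tr(\Lambda M_V)$, which is zero, and maximize over each row separately. This gives
\[
\E\sup_V\big(-\tfrac1nF(V)\big)\le\E\max_{M\in\cM}\Big\{\tfrac1n\sum_j\varphi(M^{1/2}z_j-c_jb)-\tfrac12\tr(\Lambda M)\Big\}.
\]
The summands are continuous in $M$ and have an integrable envelope. By the uniform law of large numbers, the right side tends to the maximum in the statement. The supremum on the left is an $O(n^{-1/2})$-Lipschitz function of $\omega$, so it concentrates at its mean. q.e.d.

\subsection{Tools for Hessians}

The first lemma describes how a well moves with the data. The value of $\tau$ is fixed, and we speak of the wells of an input.

\begin{lem}\label{lem:move}
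Let $\bx$ be an $r$-well of $\omega$, and let $d:=d(\omega,\omega')$.
\begin{enumerate}
\item[(a)] If $\bx'$ is a stationary point for $\omega'$ and $|\bx'-\bx|_n\le r$, then $|\bx'-\bx|_n\le d/r$.
\item[(b)] If $d\le r^2/4$, then $\omega'$ has an $(r/2)$-well $\bx'$ with $|\bx'-\bx|_n\le d/r$.
\item[(c)] If $\bx$ and $\bx'$ are dominant $r$-wells of $\omega$ and $\omega'$, then $|\bx'-\bx|_n\le d/r$.
\end{enumerate}
\end{lem}

\pf Let $\Phi,\Phi'$ be the two objectives. On $\Omega$ we have $|\nabla\Phi-\nabla\Phi'|_n\le d$. Suppose that $|\bx'-\bx|_n\le r$ and $\langle\nabla\Phi'(\bx'),\bx'-\bx\rangle_n\le0$. Then strong convexity gives
\[
r\,|\bx'-\bx|_n^2\le\langle\nabla\Phi(\bx'),\bx'-\bx\rangle_n\le d\,|\bx'-\bx|_n .
\]
This proves (a).

For (b), let $\bx'$ minimize $\Phi'$ over the points of $\Omega$ within distance $r$ of $\bx$. The estimate applies and gives $|\bx'-\bx|_n\le d/r\le r/4$. So $\bx'$ is stationary. In the whole ball we have $\nabla^2\Phi'\succeq(r-d)I$.

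For (c), add the two growth inequalities. This gives
\[
r\|\bx'-\bx\|_2^2\le(\Phi-\Phi')(\bx')-(\Phi-\Phi')(\bx)\le n\,d\,|\bx'-\bx|_n .
\]
q.e.d.

\bigskip

The Hessian at a minimizer is $\bQ$ plus a diagonal matrix that depends on $\bQ$. We therefore need Pastur's equation \cite{Pastur} for all diagonal matrices at once. For $\lambda>0$ define
\[
\delta_\lambda(\bQ):=\sup_D\ \frac1n\sum_j\Big|\Big(D_{jj}-\frac{\tr R}n\Big)R_{jj}-1\Big|,\qquad R:=(\bQ+D)^{-1}.
\]
The supremum is over all real diagonal $D$ with $\bQ+D\succeq\lambda I$.

\begin{lem}\label{lem:Pastur}
For every $\lambda>0$, $\delta_\lambda(\bQ)\to0$ in probability.
\end{lem}

\pf Fix $\eta>0$. Let $D,S$ be real diagonal matrices with $\|S\|_2\le1$. Put
\[
R:=(\bQ+D-\mathrm i\eta I)^{-1},\qquad m:=\tfrac1n\tr R,\qquad Y:=\tfrac1n\tr\big(S(\bQ+mI)R\big).
\]
By \eqref{eq:Stein}, $\E(\bQ R)_{jj}=-\E[mR_{jj}]-\frac1n\E(R^2)_{jj}$. Hence $\E Y=O(1/n)$, uniformly in $D$ and $S$.

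On the set $\{\|\bQ\|_2\le3\}$, the function $Y$ is bounded and $(C/n)$-Lipschitz in $W$. Extend it from this set to a function $\tilde Y$ with the same two properties. Since $|Y|\le C(1+\|\bQ\|_2)$ everywhere, we get $\E\tilde Y=o(1)$ uniformly. For fixed $\varepsilon>0$ and large $n$, concentration yields
\[
\Prob\big(|Y|>\varepsilon,\ \|\bQ\|_2\le3\big)\le4e^{-\varepsilon^2n^2/C}.
\]

Let $B:=(D-\mathrm i\eta I)^{-1}$. For two diagonal matrices $D,D'$ we have
\[
R-R'=(I-R\bQ)(B-B')(I-\bQ R').
\]
So on $\{\|\bQ\|_2\le3\}$ the function $Y$ is $C$-Lipschitz in $(B,S)$ for the spectral norm. The diagonal entries of $B$ and $S$ are bounded, so these pairs have an $\varepsilon$-net of size $e^{O(n)}$. A union bound shows $\sup_{D,S}|Y|\to0$ in probability.

If $\bQ+D\succeq\lambda I$ and $\|\bQ\|_2\le3$, then setting $\eta=0$ changes $Y$ by at most $C_\lambda\eta$. For $\eta=0$ we have $((\bQ+mI)R)_{jj}=1-(D_{jj}-m)R_{jj}$. Take for $S$ the signs of these numbers. Since $\eta$ was arbitrary, the claim follows. q.e.d.

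\bigskip

Let $\nu$ be a probability measure on $(-1,1)$, and let $a:(-1,1)\to\R$ be continuous. On the interval of those $\alpha$ with $a>\alpha$ $\nu$-almost everywhere, define the concave function
\[
K_{a,\nu}(\alpha):=\alpha-\int\frac{d\nu}{a-\alpha}.
\]

\begin{lem}\label{lem:limit}
Consider a deterministic sequence of matrices $\bQ$ and points $\bx\in\Omega$, with $n\to\infty$. Assume that $\delta_s(\bQ)\to0$ for every $s>0$, and that the empirical measures of $\bx$ converge weakly to $\nu$. Assume that $H:=\bQ+\diag a(\bx)\succeq\lambda I$ for a fixed $\lambda>0$. Write $K=K_{a,\nu}$. Then:
\begin{enumerate}
\item[(a)] $\sup K\ge\lambda$.
\item[(b)] $\frac1n\tr H^{-1}$ converges to the smallest zero $\chi$ of $K$. It satisfies $K'(\chi)>0$, and $a-\chi\ge\lambda$ holds $\nu$-almost everywhere.
\item[(c)] The measures $\mu_n:=\frac1n\sum_j(H^{-1})_{jj}\,\delta_{x_j}$ converge weakly to $\nu/(a-\chi)$.
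\end{enumerate}
\end{lem}

\pf We have $0<(H^{-1})_{jj}\le1/\lambda$. So every subsequence has a further subsequence along which $\mu_n\to\varrho\,\nu$, for a density $0\le\varrho\le1/\lambda$. Let $\chi$ be the total mass of the limit. Testing $\delta_\lambda(\bQ)\to0$ against compactly supported functions gives $(a-\chi)\varrho=1$ almost everywhere. Hence $a-\chi\ge\lambda$ almost everywhere, and $K(\chi)=0$.

Let $0<s<\lambda$, and repeat the argument for $H-sI$ along a further subsequence. We obtain $\chi_s\ge\chi$ with $K(s+\chi_s)=s$. This proves (a). It also shows that the concave function $K$ is positive at a point to the right of $\chi$. So $K'(\chi)>0$, and $\chi$ is the smallest zero. The limit is thus the same for all subsequences. q.e.d.

\bigskip

We will apply Lemma~\ref{lem:limit} to random sequences whose hypotheses hold in probability. This is justified by passing to subsequences along which they hold almost surely.

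\section{The threshold}

We call $(\tau,v,\chi)$ \emph{critical} if it solves \eqref{eq:RS} with $\chi<2\tau$ and $A=1$.

\begin{lem}\label{lem:critical}
For each $h>0$ there is at most one critical triple.
\end{lem}

\pf Put $\beta:=\chi/\tau\in(0,2)$ and $w:=v/\tau^2$. We have $\xi_{\tau,\chi}(u)=\xi_{1,\beta}(u/\tau)$. Within this proof, let $\xi:=\xi_{1,\beta}$ and $U\sim N(0,w)$, and put
\[
m_0:=\E\xi^2,\qquad m_1:=\E\xi',\qquad m_2:=\E\xi'^2 .
\]
A critical triple satisfies
\begin{equation}\label{eq:crit}
\tau^2=m_2,\qquad F:=\beta m_2-m_1=0,\qquad G:=wm_2-m_0=h^2 .
\end{equation}
We establish four monotonicity properties in the variables $(w,\beta)$.

\emph{(i) $F$ is strictly increasing in $\beta$.} From $\partial_\beta\xi=\xi\xi'$ we get $\partial_\beta m_1=m_2+\E[\xi\xi'']$ and
\[
\partial_\beta m_2=\E\xi'^3+\E(\xi\xi'^2)'=\E\xi'^3+\tfrac1w\E[U\xi\xi'^2]>0 .
\]
Hence $F_\beta=\beta\,\partial_\beta m_2-\E[\xi\xi'']>0$.

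\emph{(ii) $m_2/m_1$ is strictly decreasing in $w$.} The ratio is the mean of $\xi'$ under the probability density proportional to $\xi'(u)e^{-u^2/(2w)}$. Its derivative in $w$ is $1/(2w^2)$ times the covariance of $\xi'(u)$ and $u^2$ under this density. The covariance is negative, because $\xi'$ decreases with $|u|$.

\emph{(iii) $G$ is strictly increasing in $w$.} We have $w\,\partial_wm_2=\E[U\xi'\xi'']$ and $\partial_wm_0=m_2+\E[\xi\xi'']$. Thus $G_w=\E[\xi''\cdot(U\xi'-\xi)]$. Both factors are odd, and by concavity both are negative for $u>0$.

\emph{(iv) $G$ is non-decreasing in $\beta$.} With $f:=\xi\xi'$ we have $G_\beta=2\,\E[w\xi'f'-\xi f]$. Write $\xi(u)=u\,p(u)$ and $f(u)=u\,q(u)$. Then $\xi'f'=(upq)'+u^2p'q'$, and $w\,\E(Upq)'=\E[\xi f]$. Therefore
\[
G_\beta=2w\,\E[U^2p'q'].
\]
This is non-negative, because $p$ and $q=p\,\xi'$ both decrease with $|u|$.

Now let $(w_1,\beta_1)$ and $(w_2,\beta_2)$ both satisfy $F=0$ and $G=h^2$. If $w_1=w_2$, then $\beta_1=\beta_2$ by (i). Suppose $w_1<w_2$. Then $F(w_2,\beta_1)<0$ by (ii), so $\beta_2>\beta_1$ by (i). By (iii) and (iv), $G(w_2,\beta_2)>G(w_1,\beta_1)$, a contradiction. Finally, $(w,\beta)$ determines $\tau$ by \eqref{eq:crit}. q.e.d.

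\bigskip

\pfof{Theorem~\ref{thm:threshold}} Let $\mathcal T$ be the set of $\tau$ for which \eqref{eq:RS}--\eqref{eq:AT} is solvable. By \eqref{eq:Psi} the solution is unique, and by the implicit function theorem $\mathcal T$ is open.

\emph{$\mathcal T$ contains $[1,\infty)$.} For $\tau\ge1$ and $0\le\chi\le1$ we have $0<\xi'(u)<1$ whenever $u\ne0$. Brouwer's theorem gives a solution of \eqref{eq:RS} in $[h^2,h^2+1]\times[0,1]$, and it has $A<1$.

\emph{$\mathcal T$ contains no small $\tau$.} A solution satisfies
\[
2\tau v>\chi v=\E[U\xi_{\tau,\chi}(U)]\ge\E[U\xi_{\tau,0}(U)].
\]
As $\tau\to0$, the right side tends to $\E|U|$, uniformly for $v\in[h^2,h^2+1]$. The left side tends to zero.

\emph{Boundary points are critical.} Let $p_v$ be the density of $N(0,v)$. Substituting $x=\xi(u)$ gives
\begin{equation}\label{eq:integrals}
\E\,\xi'(U)^k=\int_{-1}^1\frac{p_v\big(\tau\gamma'(x)-\chi x\big)}{\big(\tau\gamma''(x)-\chi\big)^{k-1}}\,dx,\qquad k=1,2 .
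\end{equation}
Let points of $\mathcal T$ converge to a boundary point $\tau>0$, and let $(v,\chi)$ be a limit point of their solutions. For $k=2$ and $\chi=2\tau$ the integral diverges, since $\gamma''(x)-2\sim6x^2$. So Fatou's lemma and \eqref{eq:AT} force $\chi<2\tau$. The limit then solves \eqref{eq:RS} with $A\le1$. Since $\tau\notin\mathcal T$, we have $A=1$.

By Lemma~\ref{lem:critical}, $\mathcal T$ has at most one boundary point in $(0,\infty)$. Hence $\mathcal T=(\tau_c,\infty)$ with $0<\tau_c<1$. We have also shown that
\begin{equation}\label{eq:toCritical}
(v,\chi)\text{ tends to the critical solution and }A\to1,\qquad\text{as }\tau\searrow\tau_c .
\end{equation}

For the asymptotics we use the variables of Lemma~\ref{lem:critical}. As $h\to\infty$ we have $w\ge h^2\to\infty$. By \eqref{eq:integrals}, $\sqrt{2\pi w}\,m_1\to2$. Insert \eqref{eq:integrals} into $\beta m_2=m_1$. Fatou's lemma excludes the limit point $\beta=2$, and dominated convergence then gives $\beta\to\beta_\infty$. Consequently
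\[
\tau_c\sqrt v=\tau_c^2\sqrt w=\frac{\sqrt w\,m_1}\beta\to\frac{\sqrt{2/\pi}}{\beta_\infty}.
\]
Since $\sqrt v/h\to1$, the claim follows. q.e.d.

\section{The method}

In this section $\tau>\tau_c$, and $(v,\chi)$ is the solution of \eqref{eq:RS}--\eqref{eq:AT}. Let $\nu$ be the law of $\xi(U)$, and put $a:=\tau\gamma''$ and $K:=K_{a,\nu}$. Then $K(\chi)=0$ and $K'(\chi)=1-A>0$. By concavity,
\begin{equation}\label{eq:gap}
0<\lambda(\tau)=\sup K\le(1-A)(2\tau-\chi).
\end{equation}
Since $\E[U\xi(U)]=\chi v$, we have
\[
\Psi^*:=\Psi(v,\chi)=\chi v-\tau\,\E\,\gamma(\xi(U)).
\]
By \eqref{eq:Psi} there is $\kappa>0$ with
\begin{equation}\label{eq:concave}
\Psi(v',\chi)\le\Psi^*-\kappa(v'-v)^2\qquad\text{for all }v'\in[h^2,h^2+1].
\end{equation}

We first show that the value $-n\Psi^*$ is nearly attained. We then show that all points with nearly this value lie in one convex basin. The algorithm and its complexity come last.

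\subsection{The minimal value}

\begin{lem}\label{lem:value}
For every $\varepsilon>0$ there are random points $\bx\in\Omega$ whose empirical measures converge in probability to $\nu$, and which satisfy $\frac1n\Phi_\tau(\bx)\le-\Psi^*+\varepsilon$ w.h.p.
\end{lem}

\pf Use Theorem~\ref{thm:SE} with $X_0:=\sqrt{v-h^2}$. By \eqref{eq:RS} and induction, $U_k\sim N(0,v)$ and $b_k\to\chi$ for every $k\ge1$. By \eqref{eq:Hermite}, for $k\ge2$,
\[
\E(U_{k+1}-U_k)^2=\E(X_k-X_{k-1})^2\le A\,\E(U_k-U_{k-1})^2 .
\]
Since $A<1$, these differences tend to zero as $k\to\infty$.

The recursion gives
\[
\tfrac1n\Phi_\tau(\bx^k)=-\tfrac12\langle\bx^k,\bu^{k+1}+b_k\bx^{k-1}\rangle_n+\tfrac12\langle\bc,\bx^k\rangle_n+\tfrac\tau n\Gamma(\bx^k).
\]
We have $\E[X_kU_k]=\chi v$, $\E X_k^2=v-h^2$ and $\E[ZX_k]=-\chi h^2$. Let first $n\to\infty$ and then $k\to\infty$. The right side tends to
\[
-\tfrac12\chi v-\tfrac12\chi(v-h^2)-\tfrac12\chi h^2+\tau\,\E\gamma(\xi(U))=-\Psi^* .
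\]
So we can take $\bx:=\bx^k$ for a large fixed $k$. q.e.d.

\subsection{One convex basin}

\begin{lem}\label{lem:basin}
We have $\frac1n\min\Phi_\tau\to-\Psi^*$ in probability. Further, for every $\rho\in(0,1]$ there is $\varepsilon>0$ such that w.h.p.
\[
\tfrac1n\big(\Phi_\tau(\bx)+\Phi_\tau(\by)\big)\ge-2\Psi^*+3\varepsilon\qquad\text{whenever }|\bx-\by|_n\ge\rho .
\]
\end{lem}

\pf Let $s,\rho\in[0,1]$. Apply Lemma~\ref{lem:compare} with $J=(-1,1)^2$, $b=(1,1)\T$, and, for $z=(x,y)$,
\[
\ell(z)=\tau\gamma(x)+\tau\gamma(y),\qquad z\T\Lambda z=\chi(x^2+y^2)+s(x-y)^2 .
\]
Then $F(\bx,\by)=\Phi_\tau(\bx)+\Phi_\tau(\by)$. Let $\cM$ be given by $M_{11},M_{22}\le1$ and $D:=M_{11}+M_{22}-2M_{12}\ge\rho^2$.

The term $\frac s2(x-y)^2$ is an $O(s)$-Lipschitz perturbation of a strongly concave function. Hence
\[
\varphi(p)\le\varphi_0(p_1)+\varphi_0(p_2)+\tfrac s2\big(\xi(p_1)-\xi(p_2)\big)^2+Cs^2 .
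\]
The components of $P$ have variances $v_i=M_{ii}+h^2$, and $\E(P_1-P_2)^2=D$. Rescale both components to variance $v$ and apply \eqref{eq:Hermite}. This gives
\[
\E\big(\xi(P_1)-\xi(P_2)\big)^2\le AD+C\big(|v_1-v|+|v_2-v|\big).
\]
Together with \eqref{eq:concave}, we obtain
\begin{align*}
\E\varphi(P)-\tfrac12\tr(\Lambda M)
&\le\sum_{i=1}^2\Big(\Psi(v_i,\chi)+Cs|v_i-v|\Big)-\tfrac s2(1-A)D+Cs^2\\
&\le2\Psi^*-\tfrac s2(1-A)\rho^2+C's^2 .
\end{align*}
For $\rho>0$, a small $s>0$ gives the second claim. For $s=\rho=0$ and $\bx=\by$, we get $\frac1n\min\Phi_\tau\ge-\Psi^*-o(1)$ w.h.p. Lemma~\ref{lem:value} gives the opposite bound. q.e.d.

\begin{lem}\label{lem:convex}
For every $\lambda<\lambda(\tau)$ there is $\varepsilon_0>0$ such that w.h.p.
\[
\nabla^2\Phi_\tau(\bx)\succeq\lambda I\qquad\text{whenever }\tfrac1n\Phi_\tau(\bx)\le-\Psi^*+\varepsilon_0 .
\]
\end{lem}

\pf Choose $\alpha<2\tau$ with $K(\alpha)>\lambda$, and let $t\in(0,1]$. Apply Lemma~\ref{lem:compare} with $J=(-1,1)\times\R$, $b=(1,0)\T$, $\Lambda=\diag(\chi,\alpha)$ and
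\[
\ell(x,y)=\tau\gamma(x)+\tfrac12a(x)y^2 .
\]
Then $F(\bx,\by)=\Phi_\tau(\bx)+\frac12\by\T\nabla^2\Phi_\tau(\bx)\by$. Let $\cM$ be given by $M_{11}\le1$ and $M_{22}=t$.

The function $k:=1/(a-\alpha)$ is bounded and Lipschitz on $(-1,1)$. Maximizing first over $y$, and then using strong concavity in $x$, we get
\begin{align*}
\varphi(p)&=\sup_{|x|<1}\Big\{p_1x+\frac\chi2x^2-\tau\gamma(x)+\frac{p_2^2}2k(x)\Big\}\\
&\le\varphi_0(p_1)+\frac{p_2^2}2k(\xi(p_1))+Cp_2^4 .
\end{align*}
The first line shows that $\varphi$ grows at most quadratically.

Here $P_1$ has variance $v'=M_{11}+h^2$, and $P_2$ has variance $t$. The conditional expectation $\E[P_2^2\mid P_1]$ is non-decreasing in $|P_1|$, while $k(\xi(P_1))$ is decreasing in $|P_1|$. So their covariance is non-positive, and
\[
\E\big[P_2^2\,k(\xi(P_1))\big]\le t\,\E\,k(\xi(P_1))\le t\,\E\,k(\xi(U))+Ct|v'-v| .
\]
With \eqref{eq:concave} it follows that
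\begin{align*}
\E\varphi(P)-\tfrac12\tr(\Lambda M)&\le\Psi(v',\chi)-\tfrac t2K(\alpha)+Ct|v'-v|+Ct^2\\
&\le\Psi^*-\tfrac t2K(\alpha)+C't^2 .
\end{align*}

Take $\varepsilon=t^2$ in Lemma~\ref{lem:compare}, and put $\varepsilon_0:=t^2$. Let $\bx$ be as in the statement. Let $\by$ be an eigenvector for the smallest eigenvalue of $\nabla^2\Phi_\tau(\bx)$, scaled to $|\by|_n^2=t$. We obtain
\[
\lambda_{\min}\big(\nabla^2\Phi_\tau(\bx)\big)\ge K(\alpha)-2(C'+2)\,t .
\]
For small $t$ this exceeds $\lambda$. q.e.d.

\subsection{The central path}

\pfof{Theorem~\ref{thm:above}(a)} We work on $\cE$. Fix $\tau>\tau_c$, and let $\bx$ be a global minimizer of $\Phi_\tau$. Put $\lambda:=\lambda(\tau)/2$, take $\varepsilon_0\le1$ from Lemma~\ref{lem:convex}, and put $\rho:=\varepsilon_0/(4L_0)$.

Let $\by\in\Omega$ with $|\by-\bx|_n\le2\rho$. Define $\by'$ by $y_j':=y_j$ if $|y_j|\le|x_j|$, and $y_j':=x_j$ otherwise. Then $\Gamma(\by')\le\Gamma(\bx)$ and $|\by'-\bx|_n\le2\rho$. So w.h.p., for all such $\by$,
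\[
\tfrac1n\Phi_\tau(\by')\le\tfrac1n\Phi_\tau(\bx)+2\rho L_0\le-\Psi^*+\varepsilon_0 .
\]
Also $|y_j'|\le|y_j|$ for all $j$, so $\nabla^2\Phi_\tau(\by)\succeq\nabla^2\Phi_\tau(\by')$. Take $\varepsilon$ from Lemma~\ref{lem:basin} for this $\rho$. Lemmas~\ref{lem:basin} and~\ref{lem:convex} show that w.h.p.
\begin{equation}\label{eq:landscape}
\begin{aligned}
\nabla^2\Phi_\tau(\by)&\succeq\lambda I&&\text{if }|\by-\bx|_n\le2\rho,\\
\Phi_\tau(\by)&\ge\Phi_\tau(\bx)+\varepsilon n&&\text{if }|\by-\bx|_n\ge\rho .
\end{aligned}
\end{equation}

Next, let $\tau'$ be close to $\tau$. The function $\tilde\Phi:=(\tau/\tau')\Phi_{\tau'}$ differs from $\Phi_\tau$ by $\tau/\tau'-1$ times the quadratic part. So there is a neighbourhood of $\tau$, independent of $n$, in which \eqref{eq:landscape} holds for $\tilde\Phi$ with $\lambda/2$ and $\varepsilon/2$, and with the same point $\bx$.

The global minimizer $\tilde\bx$ of $\tilde\Phi$ then lies within $\rho$ of $\bx$. Within distance $2\rho$ of $\bx$, strong convexity gives $\tilde\Phi(\by)-\tilde\Phi(\tilde\bx)\ge\frac\lambda4\|\by-\tilde\bx\|_2^2$. Elsewhere the difference is at least $\varepsilon n/2\ge\frac\varepsilon8\|\by-\tilde\bx\|_2^2$. Hence $\tilde\bx$ is a dominant $r$-well of $\Phi_{\tau'}$, for some $r>0$ that depends only on $h$ and $\tau$.

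Finitely many such neighbourhoods cover $[\tau_F,2]$. For $\tau\ge2$ we have $\nabla^2\Phi_\tau\succeq I$ on all of $\Omega$. This gives one $r$ for all $\tau\ge\tau_F$.

The unique minimizer depends continuously on $\tau$. It is analytic by the implicit function theorem. Finally, $\tau\gamma'(\bx)=-(\bQ\bx+\bc)$ and $|\gamma'(x)|\ge2|x|$. This equation and its derivative in $\tau$ give
\begin{equation}\label{eq:speed}
|\bx(\tau)|_n\le\frac{L_0}{2\tau},\qquad\Big|\frac{d\bx}{d\tau}\Big|_n\le\frac{L_0}{r\tau}.
\end{equation}
q.e.d.

\bigskip

\pfof{Theorem~\ref{thm:above}(c) and (d)} The limit of the value is in Lemma~\ref{lem:basin}. By dominance, the points of Lemma~\ref{lem:value} lie within $O(\sqrt\varepsilon)$ of $\bx(\tau)$. So the empirical measure of $\bx(\tau)$ converges in probability to $\nu$.

Lemma~\ref{lem:convex} bounds the smallest eigenvalue from below by $\lambda(\tau)-o(1)$. Lemmas~\ref{lem:Pastur} and~\ref{lem:limit}(a) bound it from above by $\lambda(\tau)+o(1)$. By \eqref{eq:gap} and \eqref{eq:toCritical}, $\lambda(\tau)\to0$ as $\tau\searrow\tau_c$. This proves (c).

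For (d), put $a_0(x):=2\tau/(1-x^2)$ and $\bx:=\bx(\tau)$. Consider the feasible matrices $Y=\bx\bx\T+t\,\by\by\T$ with small $t>0$. They show that the relaxation can be exact only if $\bQ+\diag a_0(\bx)\succeq0$. Suppose that the probability of this event does not tend to zero. Then Lemma~\ref{lem:limit}(a), applied to $a_0+1$, gives $\sup K_{a_0,\nu}\ge0$.

For $\alpha<-1$ we have $K_{a_0,\nu}(\alpha)<-1$. For $\alpha\ge-1$ we use $a_0\le a$ and get
\[
K_{a_0,\nu}(\alpha)\le\lambda(\tau)-\int\frac{a-a_0}{(a+1)^2}\,d\nu .
\]
The integrand is bounded, and positive for $x\ne0$. By \eqref{eq:toCritical}, the integral has a positive limit as $\tau\searrow\tau_c$, while $\lambda(\tau)\to0$. So $\sup K_{a_0,\nu}<0$ for $\tau$ near $\tau_c$, a contradiction. q.e.d.

\subsection{Algorithm and complexity in summary}

Algorithm~\ref{alg} alternates one proximal gradient step with one reduction of $\tau$. The step linearizes the quadratic function and keeps the barrier exact. Evaluating $\xi_{\tau,-4}$ means solving a cubic equation. With $r$ from Theorem~\ref{thm:above}(a), we choose
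\[
\tau_0:=\max\{\tau_F,\,3L_0/r\},\qquad\sigma:=\exp\big(-r^3/(48L_0)\big).
\]
Neither number depends on $n$.

\begin{algorithm}
\caption{Path-following with a proximal corrector}\label{alg}
\begin{algorithmic}[1]
\Procedure{PathFollow}{$\bQ,\bc,\tau_0,\tau_F,\sigma,N$}
\State $\bx:=0$,\quad$\tau:=\tau_0$
\For{$k=1,\dots,N$}
\State $\bx:=\xi_{\tau,-4}(4\bx-\bQ\bx-\bc)$
\State $\tau:=\max\{\tau_F,\sigma\tau\}$
\EndFor
\State \Return $\hat\bx:=\bx$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\pfof{Theorem~\ref{thm:above}(b)} On $\cE$, the matrix $P:=4I-\bQ$ satisfies $I\preceq P\preceq7I$. Write $|\be|_P^2:=\langle\be,P\be\rangle_n$. Let $\bx^+$ be the result of line~4. Put $\be:=\bx-\bx(\tau)$ and $\be^+:=\bx^+-\bx(\tau)$.

We claim that $|\be|_P\le r/2$ whenever line~4 is entered. At the start this follows from \eqref{eq:speed}. Since $\bx(\tau)$ is a fixed point of line~4,
\[
(4I+D)\,\be^+=P\be,\qquad D:=\int_0^1\tau\nabla^2\Gamma\big(\bx(\tau)+s\be^+\big)\,ds\succeq0 .
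\]
Hence $|\be^+|_n\le\frac74|\be|_n\le r$. The well property now gives $\bQ+D\succeq rI$. Write $4I+D=P+(\bQ+D)$ and take the inner product with $\be^+$. We find
\begin{equation}\label{eq:contract}
|\be^+|_P\le\frac{|\be|_P}{1+r/7}\le\frac r2-\frac{r^2}{16}.
\end{equation}
By \eqref{eq:speed}, line~5 moves $\bx(\tau)$ by at most $\sqrt7L_0\log(1/\sigma)/r\le r^2/16$ in the norm $|\cdot|_P$. This proves the claim.

After $O(1)$ iterations we have $\tau=\tau_F$. From then on the error decreases geometrically, by \eqref{eq:contract}. The point $\bx^+$ minimizes the convex function $\by\mapsto\Phi_\tau(\by)+\frac n2|\by-\bx|_P^2$. Comparing with $\by=\bx(\tau)$ gives
\[
\Phi_\tau(\bx^+)-\min\Phi_\tau\le\tfrac n2|\be|_P^2 .
\]
So $N=O(\log(n/\tol))$ iterations suffice. q.e.d.

\paragraph{The complete complexity result.}
Counting a scalar cubic equation as one operation, the method takes
\[
O\big(n^2\log(n/\tol)\big)
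\]
operations. The constant depends only on $h$ and $\tau_F$. No linear system is solved, and the number of barrier reductions is independent of $n$.

\section{At and below the threshold}

\subsection{Lipschitz choices of wells}

The next proposition shows that a well which depends on the data in a Lipschitz way must solve \eqref{eq:RS}--\eqref{eq:AT}. It is a rigorous form of the cavity argument from spin glass theory. It makes no assumption on the objective value of the well.

\begin{prop}\label{prop:rigid}
Fix $\tau,L>0$ and $r\in(0,1]$. Suppose that for infinitely many $n$ there are a set $\cG$ of inputs with $\Prob(\cG)\ge e^{-o(n)}$ and a map $X:\cG\to\Omega$ such that:
\begin{enumerate}
\item $|X(\omega)-X(\omega')|_n\le L\,d(\omega,\omega')$ for all $\omega,\omega'\in\cG$;
\item $X(\omega)$ is an $r$-well of an input $\tilde\omega$ with $d(\omega,\tilde\omega)=o(1)$, uniformly on $\cG$.
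\end{enumerate}
Then $\tau>\tau_c$.
\end{prop}

\pf \emph{Step 1: extension to almost all inputs.}
By Theorem~\ref{thm:gauss}, there is an open Euclidean neighbourhood $\cG^+$ of $\cG$, of radius $o(\sqrt n)$, with $\Prob(\cG^+)\to1$. For $\omega\in\cG^+$ choose $\omega_0\in\cG$ with $d(\omega,\omega_0)=o(1)$. By Lemma~\ref{lem:move}(b), $\omega$ has an $(r/2)$-well $\by(\omega)$ within $o(1)$ of $X(\omega_0)$.

Let $\omega,\omega'\in\cG^+$ and $d:=d(\omega,\omega')$. Then $|\by(\omega)-\by(\omega')|_n\le Ld+o(1)$. If $d\le r/(4L)$ and $n$ is large, this is at most $r/2$, and Lemma~\ref{lem:move}(a) improves the bound to $2d/r$. If $d>r/(4L)$, the trivial bound $2$ is at most $8Ld/r$. With \eqref{eq:d} we conclude
\[
\|\by(\omega)-\by(\omega')\|_2\le C\,\|\omega-\omega'\|_2 .
\]
By Kirszbraun's theorem, followed by projection onto the cube, $\by$ extends to a $C$-Lipschitz map from all inputs to $[-1,1]^n$.

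\emph{Step 2: the limit measure.}
For Lipschitz $f$, the average $\frac1n\sum_jf(y_j)$ is an $O(n^{-1/2})$-Lipschitz function of $\omega$. So along a subsequence, the empirical measure of $\by$ converges in probability to a deterministic measure $\nu$ on $[-1,1]$. On $\cG^+$ we have
\begin{equation}\label{eq:stationary}
\bQ\by+\bc+\tau\gamma'(\by)=0 .
\end{equation}
Hence $|\tau\gamma'(\by)|_n\le L_0$ w.h.p., and $\nu$ has no mass at $\pm1$.

Put $a:=\tau\gamma''$. On $\cG^+$ put $R:=(\bQ+\diag a(\by))^{-1}$, so that $\|R\|_2\le2/r$. By Lemmas~\ref{lem:Pastur} and~\ref{lem:limit}, we have in probability
\begin{equation}\label{eq:limits}
\frac{\tr R}n\to\chi,\qquad\frac1n\sum_jR_{jj}\,\delta_{y_j}\to\mu:=\frac\nu{a-\chi}.
\end{equation}
The number $\chi$ is deterministic, and it satisfies
\begin{equation}\label{eq:chi}
\int\frac{d\nu}{a-\chi}=\chi,\qquad\int\frac{d\nu}{(a-\chi)^2}<1,\qquad a-\chi\ge\frac r2\quad\nu\text{-a.e.}
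\end{equation}
Define $v:=h^2+\int x^2\,d\nu$.

\emph{Step 3: integration by parts.}
Let $f$ be smooth with compact support in $(-1,1)$. Put $T:=\langle\bQ\by+\bc,f(\by)\rangle_n$. By \eqref{eq:Stein} we have $\E T=\E S$, where
\[
S:=\frac1{n^2}\sum_{j,k}\partial_{jk}\big(y_kf(y_j)\big)+\frac{h^2}n\sum_j\partial_{c_j}f(y_j).
\]
For fixed $j$, the operator $\sum_ky_k\partial_{jk}$ differentiates along a direction of length $O(n)$ in $\omega$. The same holds for $\sum_jf(y_j)\partial_{jk}$ with fixed $k$. Since $\by$ is $C$-Lipschitz, $S$ is bounded uniformly in $n$. Also $\E T^2=O(1)$. So the complement of $\cG^+$ contributes $o(1)$ to both expectations.

A locally Lipschitz function has zero derivative almost everywhere on its zero set. We may therefore differentiate \eqref{eq:stationary} almost everywhere on $\cG^+$. This gives
\[
\partial_{jk}y_l=-R_{lj}y_k-R_{lk}y_j,\qquad\partial_{c_j}y_l=-R_{lj}.
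\]
Insert these formulas into $S$. The two terms $n^{-2}f(\by)\T R\by$ and $n^{-2}\sum_jf'(y_j)y_j(R\by)_j$ are $O(1/n)$. What remains is
\[
S=-\frac{\tr R}n\,\langle\by,f(\by)\rangle_n-\big(h^2+|\by|_n^2\big)\,\frac1n\sum_jf'(y_j)R_{jj}+O(1/n).
\]
On $\cG^+$ we also have $T=-\langle\tau\gamma'(\by),f(\by)\rangle_n$. Let $u(x):=\tau\gamma'(x)-\chi x$. Passing to the limit with \eqref{eq:limits}, we obtain
\begin{equation}\label{eq:ODE}
\int uf\,d\nu=v\int f'\,d\mu .
\end{equation}

\emph{Step 4: identification of $\nu$.}
We have $u'=a-\chi$, and hence $\nu=u'\mu$. So \eqref{eq:ODE} says that $v\mu'=-uu'\mu$ in the sense of distributions on $(-1,1)$. It follows that
\[
\mu=C_0\,e^{-u(x)^2/(2v)}\,dx
\]
for a constant $C_0>0$. Thus $\mu$ has full support, and so has $\nu$. By \eqref{eq:chi}, $a-\chi\ge r/2$ holds everywhere. At $x=0$ this gives $\chi<2\tau$.

Now $u$ is an increasing bijection onto $\R$ with inverse $\xi_{\tau,\chi}$. Therefore $\nu=u'\mu$ is the law of $\xi(U)$ for $U\sim N(0,v)$. The definition of $v$ and \eqref{eq:chi} are then exactly \eqref{eq:RS}--\eqref{eq:AT}. Theorem~\ref{thm:threshold} gives $\tau>\tau_c$. q.e.d.

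\subsection{Stable algorithms}\label{sec:stable}

\pfof{Theorem~\ref{thm:below}} For (a), let $\cG$ be the set of inputs that have a dominant $r$-well, and let $X(\omega)$ be that well. By Lemma~\ref{lem:move}(c), $X$ is $(1/r)$-Lipschitz. By Proposition~\ref{prop:rigid}, no subsequence satisfies $\Prob(\cG)\ge e^{-o(n)}$. This is the claim.

For (b), call $\omega$ \emph{solved} if $\omega\in\cE$ and $\omega$ has an $r$-well $X(\omega)$ within $r/10$ of $\cA(\omega)$. This well is unique by Lemma~\ref{lem:move}(a). Suppose that, for infinitely many $n$, inputs are solved with probability at least $p>0$. We will construct a map as in Proposition~\ref{prop:rigid}.

\emph{A chain of solved inputs.}
Let $N$ be the smallest power of two with $N\ge\max\{1,\sqrt{n/t_n}\}$. Then $N=o(n)$ and $Nt_n\to\infty$. Let $\omega_0,\dots,\omega_N$ be a stationary Ornstein--Uhlenbeck process of inputs, sampled so that consecutive inputs have correlation $e^{-t_n}$. This is a reversible Markov chain.

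Call a pair of inputs \emph{good} if both are solved and their outputs are within $r/20$. The wells of a good pair are then within $r/4$.

Given the process at the time halfway between $\omega_0$ and $\omega_1$, these two inputs are independent and identically distributed. By Jensen's inequality, both are solved with probability at least $p^2$. By stability, the pair is good with probability at least $p^2/2$ for large $n$.

Let $p_k$ be the probability that the first $k$ consecutive pairs are all good. Conditioning on $\omega_k$ and using reversibility gives $p_{2k}\ge p_k^2$ in the same way. Therefore
\[
p_N\ge(p^2/2)^N=e^{-o(n)} .
\]

\emph{Fixing the start of the chain.}
Put $\epsilon:=e^{-Nt_n}=o(1)$ and $\zeta:=(\omega_N-\epsilon\,\omega_0)/\sqrt{1-\epsilon^2}$. This is a standard normal input, independent of $\omega_0$. Gaussian regression gives
\[
\omega_k=\alpha_k\zeta+\vartheta_k,\qquad|\alpha_k|\le1,\qquad\alpha_0=0,
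\]
where $\vartheta=(\vartheta_0,\dots,\vartheta_N)$ is independent of $\zeta$. Let $\cG$ be the set of $\zeta$ for which all consecutive pairs are good. By Fubini's theorem, we can fix $\vartheta$ so that $\Prob(\cG)\ge e^{-o(n)}$.

\emph{The last well is Lipschitz in $\zeta$.}
Let $\zeta,\zeta'\in\cG$ with $d:=d(\zeta,\zeta')\le r^2/2$. Their chains satisfy $\omega_0=\omega_0'$ and $d(\omega_k,\omega_k')\le d$. We claim that
\[
|X(\omega_k)-X(\omega_k')|_n\le d/r\qquad\text{for all }k .
\]
This is clear for $k=0$. If it holds for $k-1$, then the distance at step $k$ is at most $r/4+d/r+r/4\le r$. Lemma~\ref{lem:move}(a) improves this to $d/r$. So errors do not accumulate along the chain.

For $d>r^2/2$ we use the trivial bound $2$. Thus $\zeta\mapsto X(\omega_N)$ is $(4/r^2)$-Lipschitz on $\cG$. Since $\omega_0,\omega_N\in\cE$, we also have $d(\zeta,\omega_N)=O(\epsilon)=o(1)$. Proposition~\ref{prop:rigid} gives $\tau>\tau_c$, a contradiction. q.e.d.

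\paragraph{Examples of stable algorithms.}
Let $\cA$ be a polynomial of degree $D$, with $1\le D=o(n)$ and $\E|\cA|_n^2=O(1)$. The Hermite expansion gives
\[
\E|\cA(\omega)-\cA(\omega')|_n^2\le2Dt_n\,\E|\cA|_n^2 .
\]
So $\cA$ is stable with $t_n=(nD)^{-1/2}$.

Next, suppose that $|\cA(\omega)-\cA(\omega')|_n\le L_n\,d(\omega,\omega')+o(1)$ on a set of inputs whose probability tends to one, where $1\le L_n=o(\sqrt n)$. For correlated inputs we have $d(\omega,\omega')=O(\sqrt{t_n})$ w.h.p. So $\cA$ is stable with $t_n=1/(L_n\sqrt n)$.

For $\tau_F>\tau_c$, the output of Algorithm~\ref{alg} is w.h.p.\ within $o(1)$ of a dominant well. By Lemma~\ref{lem:move}(c), it belongs to the second class with $L_n=1/r$.

\section{Outlook}

For Gaussian data, global convexity is not what limits the barrier method. Path-following delivers the global minimizer down to $\tau_c$. At the same value the Hessian on the path degenerates, and stable algorithms can no longer find any well.

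The negative result has limits. Theorem~\ref{thm:below}(b) is unconditional, but it concerns stable algorithms and not all polynomial-time algorithms. It does not exclude finding local minimizers that are ill-conditioned, or whose region of convexity contains no Euclidean ball of the stated size. We do not determine for which $\tau\le\tau_c$ non-dominant wells exist. Nor do we prove that the central path ends at $\tau_c+o(1)$, although we expect it to run into a singular Hessian there.

The proofs use that $\bc$ is a centered Gaussian vector. This gives the concavity \eqref{eq:concave} and the monotonicity in Lemma~\ref{lem:critical}. For other linear terms, or for general polytopes, the global minimizer might leave the path before the Hessian degenerates.

Finally, \cite{Neu} asks whether long steps perform as well with a non-convex quadratic term as they do in linear programming. In our model, a reduction factor independent of $n$ is admissible on every range $\tau\ge\tau_F>\tau_c$. We proved this for a proximal corrector. The corresponding iteration count for the damped Newton corrector remains open.

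\end{document}
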